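\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[prop]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}

\begin{document}
\title{On Broadcast Channels with Adaptively Probing Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probing decoder pays to observe the channel state, and may choose when to do so on the basis of its past observations. On a memoryless point-to-point channel, this adaptivity is known not to increase capacity. In this work, probing decoders are added to the degraded broadcast channel with causally known action-dependent states studied by Ahmadi and Simeone. First, for two decoders, private messages and finite alphabets, a single-letter capacity-cost region is obtained under the assumption that, for each pair of probing actions, one decoder's channel is a degraded version of the other's. The order may change with the actions. Second, with $K$ decoders, adaptivity is shown to enlarge the region achievable with fixed probing schedules by a factor of at most $K$. Binary-input channels with an input cost and physically degraded outputs are constructed on which the factor is arbitrarily close to $K$. Finally, for scalar Gaussian channels with no state information at the encoder, in which each action selects a noise variance, the factor is shown to be at most 4 for any number of decoders.
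\end{abstract}

\section{Introduction}

Channels with action-dependent states were introduced in \cite{W} to describe transmitters that can influence the state before using the channel. In \cite{APW}, actions were used to model \emph{probing}, whereby a terminal pays in order to look at the state. A probing decoder may base this decision on all that it has received so far. With a single decoder, this freedom brings no gain in rate: capacity is attained by a probing schedule that is fixed in advance \cite[Theorem 4 and Note 4]{APW}.

The broadcast problem was taken up by Ahmadi and Simeone \cite{AS} and by Steinberg and Weissman \cite{SW}. Extending \cite{S}, they found the capacity region of the degraded broadcast channel whose action-dependent states are known causally to the encoder. Reference \cite{AS} also solves the case of a probing encoder. In that model, the encoder's action determines what both decoders learn about the state, the weaker decoder never learns more than the stronger one, and the decoders take no actions of their own.

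A decoder's action can be regarded as a relay input that affects only the relay's own output. From this viewpoint, the closest earlier result is the capacity region of degraded relay broadcast channels, due to Liang and Veeravalli \cite{LV}, which requires the same decoder to be the better one for all inputs. Opposite orders are treated in \cite{P,EG80}, and with one relaying decoder in \cite{LK}, but on parallel subchannels whose orders are fixed. The idea that a message-dependent schedule can carry information is familiar from half-duplex relaying \cite{K}. Adaptive observation is also known to be useful when the receiver has to learn a persistent unknown, such as a starting time \cite{TCC} or a block state \cite{M}. The channels considered here have no such unknown.

In this paper, each decoder in the model of \cite{AS} is given its own probe and its own budget. The direct way to combine \cite{APW} and \cite{AS} is to fix the probing schedules and to code for the resulting broadcast channel. We study how far this approach can be improved. For two decoders and finite alphabets, we find the capacity-cost region whenever the two channels are ordered by degradedness for each pair of actions (Proposition \ref{prop:region}). Unlike in the works above, the identity of the better decoder can then change from symbol to symbol, under the control of the decoders. For $K$ decoders, we show that the supremum of the multiplicative gain over fixed schedules is exactly $K$, already for binary inputs and physically degraded outputs (Proposition \ref{prop:K}). For scalar Gaussian channels in which the actions select noise variances and the encoder has no state information, we show instead that the gain never exceeds 4 (Proposition \ref{prop:G}). Logarithms are natural throughout, and $h(\cdot)$ is the binary entropy function.

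\section{Broadcast Channels with Probing Decoders}

In this section, the model with $K$ decoders is defined in Sec.~\ref{sub:model}. The capacity-cost region for $K=2$ is given in Sec.~\ref{sub:region}, and is applied to an example in Sec.~\ref{sub:ex}.

\subsection{System Model}\label{sub:model}

All alphabets are finite, except in Sec.~\ref{sub:gauss}. The messages $M_k\in\mathcal{M}_k=[1,\lceil e^{nR_k}\rceil]$, $k\in[1,K]$, are independent and uniform, and we write $\mathcal{M}=\mathcal{M}_1\times\cdots\times\mathcal{M}_K$. As in \cite{AS}, the encoder maps the messages to actions $A^n$, a memoryless channel $p(s|a)$ produces the states $S^n$, and the input $X_i$ may depend on the messages and on $S^i$.

At time $i$, decoder $k$ selects an action $B_{ki}\in\mathcal{B}_k$ and then observes $Y_{ki}$, the output of a memoryless channel $p(y_k|x,s,a,b_k)$. The observation $Y_{ki}$ includes both the received signal and the result of the probe. The variable $S$ stands for the part of the state that the encoder sees. Any further i.i.d.\ state, which we denote by $\Sigma$ in the examples, is averaged into $p(y_k|x,s,a,b_k)$. This covers a probing encoder, by the substitution in \cite[Sec.~III-D]{AS}. An \emph{on/off probe} has $\mathcal{B}_k=\{0,1\}$; it reveals $\Sigma$ at unit cost when $b_k=1$, and reveals nothing at no cost when $b_k=0$.

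\begin{defn}
An $(n,R_1,\ldots,R_K,\epsilon)$ code consists of an action encoder $g_1:\mathcal{M}\to\mathcal{A}^n$; channel encoders $g_{2i}:\mathcal{M}\times\mathcal{S}^i\to\mathcal{X}$; probing functions
\begin{equation}
f_{ki}:\mathcal{Y}_k^{i-1}\to\mathcal{B}_k,
\end{equation}
which produce the actions $B_{ki}$; and decoding functions $\mathcal{Y}_k^n\to\mathcal{M}_k$. Each decoder must have error probability at most $\epsilon$ and, for given nonnegative cost functions and budgets,
\begin{equation}
\frac1n\sum_{i=1}^n\E[\gamma(A_i,X_i)]\le\Gamma+\epsilon
\quad\text{and}\quad
\frac1n\sum_{i=1}^n\E[\gamma_k(B_{ki})]\le\Gamma_k+\epsilon,\quad k\in[1,K].
\end{equation}
The code is \emph{non-adaptive} if every $f_{ki}$ is a constant, which may depend on $k$ and $i$.
\end{defn}

A rate tuple is achievable if such codes exist for every $\epsilon>0$ and all large $n$. The closure of the set of achievable tuples is the capacity-cost region $\C$, and its counterpart for non-adaptive codes is $\C_0$. The budgets are assumed to be feasible. Both regions are compact, convex by time sharing, and closed under reducing the rates. Since no terminal sees the action or the output of another decoder, the regions depend on the joint law of the outputs only through the marginals $p(y_k|x,s,a,b_k)$.

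We use Shannon strategies $t=(a,\xi)\in\mathcal{T}$, where $a\in\mathcal{A}$ and $\xi:\mathcal{S}\to\mathcal{X}$. Their channels and cost are
\begin{equation}
W_k(y_k|t,b_k)=\sum_s p(s|a)\,p(y_k|\xi(s),s,a,b_k),\qquad
\gamma(t)=\sum_s p(s|a)\,\gamma(a,\xi(s)).
\end{equation}

\subsection{Capacity-Cost Region}\label{sub:region}

In this section we take $K=2$ and write $B=(B_1,B_2)$.

\begin{defn}
The system is \emph{pairwise degraded} if, for every $b=(b_1,b_2)$, there are an index $j=J(b)\in\{1,2\}$ and a channel $q_b$ such that the other index $k$ satisfies
\begin{equation}\label{eq:deg}
p(y_k|x,s,a,b_k)=\sum_{y_j}p(y_j|x,s,a,b_j)\,q_b(y_k|y_j).
\end{equation}
We denote the better of the two observations by $\bar Y=Y_{J(B)}$.
\end{defn}

The condition holds if the decoders receive the same signal and have on/off probes. It also holds for any degraded broadcast channel whose decoders either listen or sleep. In both cases, the better decoder depends on the actions.

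\begin{prop}\label{prop:region}
The capacity-cost region of a pairwise degraded system is $\C=\R_1\cap\R_2$. Here $\R_1$ is the set of nonnegative pairs such that
\begin{subequations}\label{eq:R}
\begin{align}
R_1&\le I(T;\bar Y|U),\label{eq:Ra}\\
R_2&\le I(U;Y_2|B_2),\label{eq:Rb}\\
\text{and }R_1+R_2&\le I(T;\bar Y|B_1,B_2)\label{eq:Rc}
\end{align}
\end{subequations}
for some pmf $p(u,t)$ and some function $B=f(U)$ with $\E[\gamma(T)]\le\Gamma$ and $\E[\gamma_k(B_k)]\le\Gamma_k$ for $k=1,2$, where $Y_k$ has law $W_k(\cdot|T,B_k)$ given $(U,T)$. The set $\R_2$ is defined by exchanging the indices 1 and 2. One can take $|\mathcal{U}|\le|\mathcal{T}||\mathcal{B}_1||\mathcal{B}_2|+2$. Moreover,
\begin{equation}\label{eq:shift}
(R_1,R_2)\in\R_1\ \Longrightarrow\ (R_1-\Delta,R_2+\Delta)\in\C\ \text{ for some }\Delta\in[0,R_1].
\end{equation}
The same statements hold for $\C_0$ if \eqref{eq:Rb} is replaced by $R_2\le I(U;Y_2|B_1,B_2)$, and likewise in $\R_2$.
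\end{prop}

Adaptivity thus adds the term $I(B_1;Y_2|B_2)$ to \eqref{eq:Rb}, and leaves the largest sum rate unchanged. The scheme can be outlined as follows. Decoder 2 keeps a fixed schedule. Decoder 1 learns a part of $M_2$ one block early, and uses it to select its next schedule. The encoder matches the input to this schedule, so that the schedule acts as a codeword for decoder 2. The symbols on which decoder 2 has the better channel carry a further part of $M_2$, which decoder 1 ignores. The complete proof is in Appendix A.

\begin{rem}
If each decoder has a single action and $J=1$, then \eqref{eq:Rc} is redundant and we recover Propositions 5 and 7 of \cite{AS}. More generally, if $J(b)=1$ for all $b$, the proof gives $\C=\R_1$. Apart from the states and costs, that case is a specialization of \cite{LV}, and the block Markov layer of our scheme is their decode-and-forward scheme. The formula for $\C_0$ is essentially the result of \cite{P,EG80} on parallel channels. What is new in Proposition \ref{prop:region} is the region $\C$ when $J$ is not constant.
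\end{rem}

\begin{rem}
Degradedness of the received signals, as assumed in \cite{AS}, cannot replace \eqref{eq:deg}. Take any broadcast channel $p(y',y''|x)$ with $y''\in\mathbb{Z}_q$, and let $\Sigma$ be uniform on $\mathbb{Z}_q$. Let decoder 1 receive $(Y',Y''+\Sigma)$ and decoder 2 receive $Y''+\Sigma$. These signals are physically degraded. If only decoder 2 has a probe, and $\Gamma_2=1$, then $\C$ is the capacity region of the arbitrary channel $p(y',y''|x)$, for which even Marton's inner bound need not be tight \cite{HLL}.
\end{rem}

\subsection{An Example with Identical Decoders}\label{sub:ex}

Let $X\in\{0,1,\ldots,q\}$ with $q\ge2$. There is no input cost and the encoder has no state information, so that $T=X$. Both decoders receive $0$ if $X=0$. Otherwise they receive $X$ shifted cyclically within $[1,q]$ by a uniform state $\Sigma$. Each has an on/off probe, with $\Gamma_1=\Gamma_2=1/3$. A decoder thus learns $X$ if it probes, and only $D=1\{X\ne0\}$ if it does not.

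Suppose that decoder 2 is served at its point-to-point capacity $R_2=\frac13\log(q+1)+\frac23\log2$. We claim that the largest rate left for decoder 1 is
\begin{equation}\label{eq:ex}
\frac23\log\frac{1+\sqrt q}{2}\ \text{ in }\C,
\qquad\text{and}\qquad
\frac16\log q\ \text{ in }\C_0.
\end{equation}
The first value is strictly larger for every $q\ge2$, by the inequality of arithmetic and geometric means, and the ratio tends to 2 as $q\to\infty$.

Indeed, \eqref{eq:Rb} forces $\Pr[B_2=1]=1/3$ and forces $D$ to be uniform given $B_2=0$. Then \eqref{eq:Rc} gives
\begin{equation}\label{eq:ex2}
R_1\le\tfrac23\big(H(D|B_1)+\Pr[B_1=D=1]\log q-\log2\big),
\end{equation}
where all quantities are conditioned on $B_2=0$. Under this conditioning, $\Pr[B_1=1]\le1/2$. We may assume equality, since changing $B_1$ from 0 to 1 at random does not reduce the bound. With $\theta=\Pr[D=1|B_1=1]$, the bracket is $h(\theta)+\theta\log\sqrt q-\log2$, whose maximum is $\log((1+\sqrt q)/2)$. For $\C_0$, the modified bound \eqref{eq:Rb} also forces $\theta=1/2$.

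To attain \eqref{eq:ex2}, take $B_1=0$, $X$ uniform and $U=(B,X)$ when $B_2=1$. When $B_2=0$, take $U=(B,D)$ and make the nonzero inputs equally likely. The resulting pair lies in $\R_1$, and $\Delta=0$ in \eqref{eq:shift} because $R_2$ is already maximal. This proves \eqref{eq:ex}.

\section{The Gain of Adaptive Probing}

In this section, the number of decoders is arbitrary, and we study the gain
\begin{equation}
\rho=\inf\{c\ge1:\ \C\subseteq c\,\C_0\}.
\end{equation}
The comparison is with all non-adaptive codes, and not only with superposition codes. The supremum of $\rho$ over finite-alphabet systems is found in Sec.~\ref{sub:bin}, and Gaussian channels are treated in Sec.~\ref{sub:gauss}.

\subsection{A Binary Example}\label{sub:bin}

Let $X\in\{0,1\}$ have cost $x$, and let $\Sigma\sim\mathrm{Ber}(1/2)$ be unknown to the encoder. The bit $X\oplus\Sigma$ passes through a cascade of erasure channels, and reaches decoder $k$ unerased with probability $\eta_k$, where $1=\eta_1>\cdots>\eta_K$. The received signals are therefore physically degraded. Every decoder has an on/off probe, without which its signal is independent of $X$. For an integer $r\ge6$, set
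\begin{equation}\label{eq:par}
Q_0=1,\qquad Q_k=2^{r^k},\qquad \Gamma=\frac1{Q_K},\qquad \Gamma_k=\frac{Q_k}{Q_K},\qquad k\in[1,K].
\end{equation}

\begin{prop}\label{prop:K}
Every finite-alphabet system with $K$ decoders has $\rho\le K$. The binary system above, with $\eta_k=r^{-2(k-1)}$, has
\begin{equation}\label{eq:gain}
\rho\ge(1-5/r)K.
\end{equation}
If instead a single message is to be decoded by all $K$ decoders, the ratio of the adaptive to the non-adaptive capacity is again at most $K$, and it is at least $(1-5/r)K$ for the binary system with $\eta_k=r^{-(k-1)}$.
\end{prop}

The upper bound follows by time sharing, and the substance of the result is that it cannot be improved. In the example, information is carried by the positions of rare pulses. To serve decoder $k$ well, a pulse must be spread over about $Q_k$ positions, all of which this decoder probes. With fixed schedules, a pulse confined to the narrow window of one decoder tells little to the decoders with wider windows, so each pulse serves essentially one decoder. With adaptivity, the windows are nested and the position of each window inside the next one carries data, so each pulse serves all $K$ decoders. The proof is in Appendix B.

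\subsection{A Gaussian Example}\label{sub:gauss}

We now let the input be real, with average power at most $P>0$, and give the encoder no actions or state information. Decoder $k$ has a finite action set with arbitrary costs, and observes
\begin{equation}\label{eq:gauss}
Y_{ki}=X_i+\sqrt{N_k(B_{ki})}\,Z_{ki},
\end{equation}
where $Z_{ki}\sim\mathcal{N}(0,1)$ is independent over time and $N_k:\mathcal{B}_k\to(0,\infty]$. The value $\infty$ means that the decoder sleeps. The decoders may also use randomness that is independent of the messages and of the noise. The model covers on/off probing of an additive Gaussian interference $\Sigma$, since a decoder that learns $\Sigma$ can subtract it.

\begin{prop}\label{prop:G}
For the model \eqref{eq:gauss}, we have $\rho\le4$ for every $K$ and $P$, and for all noise variances, costs and budgets.
\end{prop}

The proof, given in Appendix C, converts an adaptive code into a fixed schedule that uses each tuple of actions equally often. An explicit power allocation for this schedule then retains a quarter of any given weighted sum rate.

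\begin{rem}
The gain can exceed 1 in the Gaussian model too. Let decoder 1 have unit noise variance and be awake at most half of the time. Let decoder 2 be always awake, with noise variance $N_2>1+2P$. Take $U=B_1\sim\mathrm{Ber}(1/2)$, with $X\sim\mathcal{N}(0,2P)$ if $B_1=1$ and $X=0$ otherwise. Since $I(B_1;Y_2)>0$, the scheme of Appendix A, with the usual discretization \cite[Ch.~3]{EK}, attains $R_1+R_2=\frac14\log(1+2P)$ with $R_2>0$. For fixed schedules, superposition coding with power allocation is optimal \cite{EG80}. Hence $R_1\le\frac14\log(1+2P_1)$ and $R_2\le(P-P_1)/(2N_2)$ for some $P_1\in[0,P]$, and the same sum rate requires $R_2=0$.
\end{rem}

\section*{Concluding Remarks}

A fixed probing schedule is optimal for one decoder, but not in general for several decoders that share a transmitter. This paper has characterized the capacity-cost region for two pairwise degraded decoders. It has also shown that the gain of adaptivity can approach, but not exceed, the number of decoders, whereas it is at most 4 in the scalar Gaussian model \eqref{eq:gauss}. We have not determined the exact region for three or more decoders, and we do not claim that the constant 4 is the best possible.

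\section*{Appendix A: Proof of Proposition \ref{prop:region}}

In the appendices, $\delta$ denotes any term that vanishes as $\epsilon\to0$ and $n\to\infty$. We prove that $\C\subseteq\R_1$ and that \eqref{eq:shift} holds. Together with their symmetric versions, these facts give the result. Indeed, \eqref{eq:shift} shows that, for $\lambda_2\ge\lambda_1\ge0$, no point of $\R_1$ has a value of $\lambda_1R_1+\lambda_2R_2$ above the maximum over $\C$. The same holds for $\R_2$ when $\lambda_1\ge\lambda_2\ge0$. A point of $\R_1\cap\R_2$ thus satisfies every supporting inequality of $\C$ with nonnegative weights, and so it belongs to $\C$.

\emph{Converse.} Since only the marginal channels matter, we may generate the worse observation from the better one through $q_b$. Define
\[
Z_i=(Y_{1i},Y_{2i}),\qquad \mathbf{B}_i=(B_{1i},B_{2i}),\qquad T_i=\big(A_i,\,g_{2i}(M_1,M_2,S^{i-1},\cdot)\big),
\]
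and, as in the feedback converse of \cite{EG78}, $U_i=(M_2,Z^{i-1})$. Note that $\mathbf{B}_i$ is a function of $Z^{i-1}$. Given $(M_1,M_2,S^{i-1},Z^{i-1})$, the pair $(T_i,\mathbf{B}_i)$ is fixed and $S_i$ has law $p(s|A_i)$. Therefore
\begin{equation}\label{eq:mc}
(M_1,M_2,Z^{i-1})-(T_i,\mathbf{B}_i)-(\bar Y_i,\mathbf{B}_i)-Z_i
\end{equation}
is a Markov chain, in which $Y_{ki}$ has conditional law $W_k(\cdot|T_i,B_{ki})$. Fano's inequality and the chain rule give
\begin{align}
n(R_1-\delta)&\le I(M_1;Z^n|M_2)=\sum_i I(M_1;Z_i|U_i)\overset{(a)}{\le}\sum_i I(T_i;\bar Y_i|U_i),\label{eq:c1}\\
n(R_2-\delta)&\le\sum_i I(M_2;Y_{2i}|Y_2^{i-1})\overset{(b)}{\le}\sum_i\big(H(Y_{2i}|B_{2i})-H(Y_{2i}|U_i)\big),\label{eq:c2}\\
n(R_1+R_2-\delta)&\le\sum_i I(M_1,M_2;Z_i|Z^{i-1})\nonumber\\
&\overset{(c)}{\le}\sum_i I(M_1,M_2,Z^{i-1};Z_i|\mathbf{B}_i)\overset{(a)}{\le}\sum_i I(T_i;\bar Y_i|\mathbf{B}_i),\label{eq:c3}
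\end{align}
where ($a$) is data processing along \eqref{eq:mc}; ($b$) holds because $B_{2i}$ is a function of $Y_2^{i-1}$ and $(M_2,Y_2^{i-1})$ is a function of $U_i$; and ($c$) holds because $\mathbf{B}_i$ is a function of $Z^{i-1}$.

Let $Q$ be uniform on $[1,n]$ and independent of everything else. Put $U=(U_Q,Q)$, $T=T_Q$, $B=\mathbf{B}_Q$ and $Y_k=Y_{kQ}$. Then $B$ is a function of $U$, the outputs have the required conditional laws, and the budgets are met to within $\epsilon$. After division by $n$, the right side of \eqref{eq:c1} equals that of \eqref{eq:Ra}. The right sides of \eqref{eq:c2} and \eqref{eq:c3} are at most those of \eqref{eq:Rb} and \eqref{eq:Rc}, since $H(Y_2|B_2,Q)\le H(Y_2|B_2)$ and $Q-(T,B)-\bar Y$ is a Markov chain. For a non-adaptive code, $B$ is a function of $Q$, so that $H(Y_2|B_2,Q)\le H(Y_2|B)$, which gives the modified form of \eqref{eq:Rb}.

The bounds and the costs depend only on $p(t,b)$, $H(\bar Y|U)$ and $H(Y_2|U)$. These are $|\mathcal{T}||\mathcal{B}_1||\mathcal{B}_2|+1$ free quantities, each of which is an average over $u$. Carath\'eodory's theorem gives the cardinality bound, and compactness then allows us to let $\epsilon\to0$. Hence $\C\subseteq\R_1$.

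\emph{Achievability.} Fix $p(u,t)$ and $f$, write $J=J(B)$, and define
\[
V=\begin{cases}(B,U)&\text{if }J=1\\(B,*)&\text{if }J=2,\end{cases}
\qquad
T^{(j)}=\begin{cases}T&\text{if }J=j\\ *&\text{otherwise,}\end{cases}
\qquad j=1,2.
\]
Given $V$, one of $T^{(1)}$ and $T^{(2)}$ is constant, so the two are conditionally independent. Set $\kappa=I(V;Y_2|B_2)$ and
\[
\alpha_j=\Pr[J=j]\,I(T;Y_j|U,J=j),\qquad
\beta_j=\Pr[J=j]\,I(T;Y_j|B,J=j).
\]
The Markov chain $U-(T,B)-Y_j$ gives $\alpha_j\le\beta_j$ and $I(U;Y_2|V)=\beta_2-\alpha_2$. Thus \eqref{eq:R} reads
\begin{equation}\label{eq:re}
R_1\le\alpha_1+\alpha_2,\qquad R_2\le\kappa+\beta_2-\alpha_2,\qquad R_1+R_2\le\beta_1+\beta_2.
\end{equation}
We first show that $(r_1,r_0+r_2)\in\C$ for all nonnegative rates such that
\begin{equation}\label{eq:in}
r_1\le\alpha_1,\qquad r_0+r_1\le\beta_1,\qquad r_0\le\kappa,\qquad r_2\le\beta_2.
\end{equation}
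After scaling the rates down slightly, each inequality either is strict or involves only messages of rate zero, which we omit.

Use $L+1$ blocks of length $n$. For $l\in[1,L]$, let $m_{0l},m_{1l},m_{2l}$ be messages of rates $r_0,r_1,r_2$, where $m_{1l}$ is intended for decoder 1 and the other two for decoder 2. Messages with index $l=0$ or $l=L+1$ are fixed. Independently for each block $l$, draw the following sequences, symbol by symbol:
\begin{itemize}
\item one sequence $b_2^n$ from $p(b_2)$;
\item for each $m_{0,l-1}$, a sequence $b_1^n$ from $p(b_1|b_2)$;
\item for each $(m_{0,l-1},m_{0l})$, a sequence $v^n$ from $p(v|b_1,b_2)$;
\item for $j=1,2$ and each $(m_{0,l-1},m_{0l},m_{jl})$, a sequence $t^{(j)n}$ from $p(t^{(j)}|v)$.
\end{itemize}
At each time, the encoder applies whichever of the two selected symbols $t^{(1)},t^{(2)}$ is not $*$. Its actions then depend on the messages alone, and its input depends causally on the state. Decoder 2 uses the schedule $b_2^n$. Decoder 1 uses the schedule $b_1^n$ indexed by its estimate of $m_{0,l-1}$.

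Until decoder 1 first errs, the system coincides with the one in which it always uses the correct schedule. It suffices to analyze the latter, in which the selected sequences and the outputs are i.i.d.\ with the nominal law.

At the end of block $l$, decoder 1 looks for the unique $(m_{0l},m_{1l})$ such that $(b^n,v^n,t^{(1)n},y_1^n)$ is jointly typical. By the packing lemma \cite{EK}, it succeeds with high probability if
\[
r_1<I(T^{(1)};Y_1|V)=\alpha_1\quad\text{and}\quad r_0+r_1<I(V,T^{(1)};Y_1|B)=\beta_1.
\]
Decoder 2 decodes backward from block $L+1$. Knowing $m_{0l}$, it finds $m_{0,l-1}$ from the joint typicality of $(b_2^n,v^n,y_2^n)$. For a wrong index, $v^n$ is independent of $y_2^n$ given $b_2^n$, so $r_0<\kappa$ suffices. It then finds $m_{2l}$, for which $r_2<I(T^{(2)};Y_2|V)=\beta_2$ suffices.

We also count as an error the event that some empirical cost exceeds its budget by $\epsilon/2$, which has vanishing probability. Some codebook then has a small total error probability and, the costs being bounded, it meets the cost constraints. Letting $L\to\infty$ establishes \eqref{eq:in}.

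Now let $(R_1,R_2)$ satisfy \eqref{eq:re}, and choose
\[
\Delta=\min\{R_1,\alpha_2\},\quad r_1=R_1-\Delta,\quad r_2=\min\{R_2+\Delta,\beta_2\},\quad r_0=R_2+\Delta-r_2.
\]
Then $r_1\le\alpha_1$, $r_2\le\beta_2$ and $r_0\le\kappa$. If $r_0=0$, we have $r_0+r_1\le\alpha_1\le\beta_1$. Otherwise $r_0+r_1=R_1+R_2-\beta_2\le\beta_1$. Hence \eqref{eq:in} holds, which proves \eqref{eq:shift}.

For $\C_0$, draw a single sequence $b_1^n$ in each block. The argument is unchanged, with $\kappa=I(V;Y_2|B)$.

\section*{Appendix B: Proof of Proposition \ref{prop:K}}

\emph{Upper bound.} With $T_i$ defined as in Appendix A, any code satisfies
\begin{equation}\label{eq:single}
n(R_k-\delta)\le\sum_i I(M_k;Y_{ki}|Y_k^{i-1})\le\sum_i I(T_i;Y_{ki}|B_{ki}).
\end{equation}
Hence $R_k\le C_k^*=\max I(T;Y_k|B_k)$, where the maximum is over the pmfs $p(t,b_k)$ that meet the budgets $\Gamma$ and $\Gamma_k$. The rate $C_k^*$ is achieved by fixing a typical schedule and coding conditionally on it \cite[Theorem 4]{APW}, while the other decoders take their cheapest actions. Equal time sharing gives $(C_1^*,\ldots,C_K^*)/K\in\C_0$, so $\rho\le K$. For a common message, \eqref{eq:single} bounds the rate by $\min_kC_k^*$, and sending the message to each decoder in turn achieves $\min_kC_k^*/K$.

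\emph{Fixed schedules in the binary system.} Put
\[
\ell_k=\log Q_k=r^k\log2\quad\text{and}\quad C_k=\eta_k\ell_k/Q_K.
\]
Consider a non-adaptive code with schedules $b_{ki}$, and let $p_i=\Pr[X_i=1]$. Then \eqref{eq:single} becomes
\begin{equation}\label{eq:b1}
n(R_k-\delta)\le\eta_k\sum_i b_{ki}h(p_i).
\end{equation}
For all $p$ and $j$, the inequality $1+\log x\le x$ gives
\begin{equation}\label{eq:b2}
h(p)\le p\log(e/p)\le p\ell_j+1/Q_j.
\end{equation}
If some decoder probes at time $i$, let $j$ be the smallest index with $b_{ji}=1$. Then
\begin{equation}
\sum_k\frac{b_{ki}h(p_i)}{\ell_k}
\overset{(a)}{\le}\frac r{r-1}\,\frac{h(p_i)}{\ell_j}
\overset{(b)}{\le}\frac r{r-1}\Big(p_i+\sum_k\frac{b_{ki}}{Q_k\ell_k}\Big),
\end{equation}
where ($a$) sums a geometric series and ($b$) uses \eqref{eq:b2}. The inequality between the two ends also holds if no decoder probes. We average it over $i$, apply \eqref{eq:b1} and the budgets \eqref{eq:par}, and let $\epsilon\to0$. Every tuple in $\C_0$ is then seen to satisfy
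\begin{equation}\label{eq:simplex}
\sum_k\frac{R_k}{C_k}\le\frac r{r-1}\Big(1+\sum_k\frac1{\ell_k}\Big)\le\frac{r(r+1)}{(r-1)^2},
\end{equation}
since $\sum_k1/\ell_k\le2/(r-1)$. The same bound holds for a common message of rate $R$, with every $R_k$ equal to $R$.

\emph{Adaptive schedules in the binary system.} Divide time into frames of $Q_K$ symbols. Label the positions of a frame by digits $(d_1,\ldots,d_K)$, where $d_k\in[1,Q_k/Q_{k-1}]$. The encoder sends exactly one 1 per frame. Decoder $k$ holds estimates of the digits $d_{k+1},\ldots,d_K$ of this pulse, and probes the $Q_k$ positions that agree with them. All budgets are met exactly.

If its estimates are right, decoder $k$ sees the pulse with probability $\eta_k$, independently across frames, and then learns $d_k$. Otherwise it declares an erasure. Whatever the other digits are, $d_k$ thus passes through an erasure channel whose capacity per channel symbol is
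\[
c_k=\eta_k\log(Q_k/Q_{k-1})/Q_K,\qquad (1-1/r)C_k\le c_k\le C_k.
\]
Use $L$ long blocks of frames. In block $l$, the digits $d_k$ form the codeword of an index $w_{kl}$, in a code for this erasure channel with rate just below $c_k$ and small maximal error probability. It remains to ensure that decoder $k$ knows $w_{k+1,l},\ldots,w_{Kl}$ before block $l$ begins.

For private messages, let
\begin{equation}\label{eq:w}
w_{kl}=(m_{kl},\,w_{k+1,l+1},\ldots,w_{K,l+1}).
\end{equation}
Here $m_{kl}$ is a piece of $M_k$ for $K\le l\le L$ and is fixed for $l<K$, and the indices $w_{k,L+1}$ are fixed. By downward induction on $k$, the index $w_{kl}$ is fixed whenever $l<k$. Hence all the schedules for block 1 are known. By \eqref{eq:w}, decoding block $l$ gives each decoder its schedule for block $l+1$. A union bound over the $KL$ decoding steps, followed by $L\to\infty$, shows that $\C$ contains the tuple with $R_k=c_k-\sum_{j>k}c_j$. For $\eta_k=r^{-2(k-1)}$ we have $C_{k+1}=C_k/r$, and therefore
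\[
\frac{R_k}{C_k}\ge1-\frac1r-\frac1{r-1}\ge\frac{r-3}{r-1}.
\]
Comparison with \eqref{eq:simplex} gives
\[
\rho\ge K\,\frac{(r-3)(r-1)}{r(r+1)}\ge\Big(1-\frac5r\Big)K.
\]

For a common message, split it into pieces $m_1,\ldots,m_{L-K+1}$, fix $m_l$ for all other $l$, and let $w_{kl}=m_{l-k+1}$. The indices that decoder $k$ needs before block $l$ are then either fixed or already decoded. For $\eta_k=r^{-(k-1)}$ all the $C_k$ are equal, and every rate below $(1-1/r)C_1$ is achievable. Since $1-1/r\ge(r-3)/(r-1)$, comparison with \eqref{eq:simplex} gives the same ratio.

\section*{Appendix C: Proof of Proposition \ref{prop:G}}

Fix $(R_1,\ldots,R_K)\in\C$ and positive weights, and label the decoders so that $\lambda_1\ge\cdots\ge\lambda_K>0$. Since $\C_0$ is compact, convex and closed under reducing the rates, it suffices to find a tuple in $\C_0$ whose weighted sum is at least $\frac14\sum_k\lambda_kR_k$. For $\tau>0$ and $b=(b_1,\ldots,b_K)$, write $N_k=N_k(b_k)$ and define
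\begin{equation}
v_k=\min\{\tau\lambda_k,N_1,\ldots,N_{k-1}\},\qquad
G_\tau(b)=\sum_k\frac{\lambda_k}2\log^+\frac{v_k}{N_k},
\end{equation}
where $\log^+x=\log\max\{x,1\}$. We first show that there is a pmf $\pi(b)$, meeting all the decoders' budgets, such that
\begin{equation}\label{eq:key}
\sum_k\lambda_kR_k\le\frac P{2\tau}+\E_\pi[G_\tau(B)]\quad\text{for every }\tau>0.
\end{equation}

\emph{Scalar inequalities.} For $X$ of finite second moment and an independent $Z\sim\mathcal{N}(0,1)$, let $I(z)=I(X;X+\sqrt zZ)$. For $0<z\le z'$ we have
\begin{equation}\label{eq:scalar}
I(z)\le I(z')+\frac12\log\frac{z'}z,\qquad
I(z)\le\frac{z'}zI(z'),\qquad
I(z)\le\frac{\E[X^2]}{2z}.
\end{equation}
The first inequality says that adding independent noise does not reduce differential entropy. The second holds because $I$ is a concave function of $1/z$ that vanishes at $1/z=0$ \cite{GSV}. The third follows from the Gaussian capacity formula.

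\emph{Proof of \eqref{eq:key}.} Consider a code, and let $\Theta$ collect the decoders' randomness. Let $\omega_1,\ldots,\omega_n$ be independent standard Brownian motions, and put $F_i(z)=X_i+\omega_i(z)$, with $F_i(\infty)=*$. Since only the marginal channels matter, we may take $Y_{ki}=F_i(N_k(B_{ki}))$. Under this coupling, let
\[
\pi_n(b)=\frac1n\sum_i\Pr[(B_{1i},\ldots,B_{Ki})=b],
\]
which does not depend on $\tau$. Define
\[
\tilde Y_{ki}=\big(Y_{ji},F_i(\tau\lambda_j)\big)_{j\le k}\quad(1\le k\le K),\qquad
U_{ki}=(\Theta,M_1,\ldots,M_k,\tilde Y_{k+1}^{i-1})\quad(0\le k\le K),
\]
with $\tilde Y_{K+1,i}=\tilde Y_{Ki}$. Fano's inequality gives
\begin{equation}\label{eq:gf}
n(R_k-\delta)\le I(M_k;\tilde Y_k^n|\Theta,M_1,\ldots,M_{k-1})=\sum_iI(M_k;\tilde Y_{ki}|U_{k-1,i}).
\end{equation}

Fix $i$ and drop it from the notation. The variable $U_{k-1}$ is a function of $U_k$, and it determines $B_1,\ldots,B_k$. It therefore determines $v_k$ and the smallest noise variance in $\tilde Y_k$, which is $z_k=\min\{v_k,N_k\}$. The process $\omega$ is independent of $(X,U_K)$. Given $U_{k-1}$, the other entries of $\tilde Y_k$ are obtained from $F(z_k)$ by adding independent increments. Hence
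\begin{equation}\label{eq:gl}
I(M_k;\tilde Y_k|U_{k-1})\le I(U_k;F(z_k)|U_{k-1})=\E[I_{k-1}(z_k)-I_k(z_k)],
\end{equation}
where $I_k(\cdot)$ is the random function $I(\cdot)$ computed for the conditional law of $X$ given $U_k$. All these terms are finite, because $X$ takes finitely many values.

For $k\ge2$ we have $v_k=\min\{\tau\lambda_k,z_{k-1}\}$ and $z_{k-1}\le\tau\lambda_{k-1}$, so that
\begin{equation}\label{eq:ratio}
1\le z_{k-1}/v_k\le\lambda_{k-1}/\lambda_k.
\end{equation}
For every realization of $U_K$, we can now write
\begin{align}
\sum_k\lambda_k\big(I_{k-1}(z_k)-I_k(z_k)\big)
&\overset{(a)}{\le}G_\tau(B)+\sum_k\lambda_k\big(I_{k-1}(v_k)-I_k(z_k)\big)\nonumber\\
&\overset{(b)}{\le}G_\tau(B)+\lambda_1I_0(v_1)+\sum_{k\ge2}\big(\lambda_kI_{k-1}(v_k)-\lambda_{k-1}I_{k-1}(z_{k-1})\big)\nonumber\\
&\overset{(c)}{\le}G_\tau(B)+\frac{\E[X^2|U_0]}{2\tau},\label{eq:tel}
\end{align}
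where ($a$) uses the first inequality in \eqref{eq:scalar} and the identity $\log(v_k/z_k)=\log^+(v_k/N_k)$; and ($b$) regroups the sum and drops $-\lambda_KI_K(z_K)$. In ($c$), each term of the sum is nonpositive by \eqref{eq:ratio} and the second inequality in \eqref{eq:scalar}, while $\lambda_1I_0(v_1)$ is bounded by the third inequality with $v_1=\tau\lambda_1$.

Combining \eqref{eq:gf}, \eqref{eq:gl} and \eqref{eq:tel} yields
\[
\sum_k\lambda_k(R_k-\delta)\le\frac{P+\epsilon}{2\tau}+\E_{\pi_n}[G_\tau(B)].
\]
Let $\epsilon\to0$ and $n\to\infty$ along a sequence of codes for which $\pi_n$ converges. The limit $\pi$ meets the budgets and satisfies \eqref{eq:key}.

\emph{The fixed schedule.} Use the tuple $b$ for a fraction $\pi(b)$ of the time. During this segment, give decoder $k$ the power $P_k(b)=\max\{v_k-N_k,0\}$.

If all noise variances are infinite on the support of $\pi$, then \eqref{eq:key} with $\tau\to\infty$ shows that all rates are zero, and there is nothing to prove. Otherwise, take $b$ in the support with some finite $N_k$, and note that the first such index has $v_k=\tau\lambda_k$. The average power $\E_\pi[\sum_kP_k(B)]$ is therefore unbounded in $\tau$. It is also continuous and vanishes as $\tau\to0$, so we can choose $\tau$ to make it equal to $P$.

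Whenever $P_k(b)>0$, we have
\[
P_k(b)=v_k-N_k\le v_k\log\frac{v_k}{N_k}\le\tau\lambda_k\log\frac{v_k}{N_k}.
\]
Summing over $k$ and averaging gives $P/(2\tau)\le\E_\pi[G_\tau(B)]$. By \eqref{eq:key},
\begin{equation}\label{eq:twoG}
\sum_k\lambda_kR_k\le2\,\E_\pi[G_\tau(B)].
\end{equation}

Within a segment, consider the decoders with positive power. If $j>k$ are two of them, then $N_j<v_j\le N_k$. The intervals $(N_j,v_j]$ of such decoders with $j>k$ are thus disjoint subsets of $(0,N_k]$, and so $\sum_{j>k}P_j(b)\le N_k$. In Gaussian superposition coding \cite[Ch.~5]{EK}, decoder $k$ cancels the signals of the noisier decoders $j<k$ and treats the others as noise. It achieves the rate
\[
\frac12\log\Big(1+\frac{P_k(b)}{N_k+\sum_{j>k}P_j(b)}\Big)
\ge\frac12\log\frac{v_k+N_k}{2N_k}
\ge\frac14\log\frac{v_k}{N_k},
\]
where the last step is the inequality of arithmetic and geometric means. The weighted sum rate of the fixed schedule is therefore at least $\frac12\E_\pi[G_\tau(B)]$. By \eqref{eq:twoG}, this is at least $\frac14\sum_k\lambda_kR_k$, as required.

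\begin{thebibliography}{99}
\bibitem{W} T. Weissman, ``Capacity of channels with action-dependent states,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, 2010.
\bibitem{APW} H. Asnani, H. Permuter, and T. Weissman, ``Probing capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~11, 2011. Numbering follows arXiv:1010.1309.
\bibitem{AS} B. Ahmadi and O. Simeone, ``On channels with action-dependent states,'' arXiv:1202.4438, 2012.
\bibitem{SW} Y. Steinberg and T. Weissman, ``The degraded broadcast channel with action-dependent states,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{S} Y. Steinberg, ``Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~8, 2005.
\bibitem{LV} Y. Liang and V. V. Veeravalli, ``Cooperative relay broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~3, 2007.
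\bibitem{P} G. Sh. Poltyrev, ``Carrying capacity for parallel broadcast channels with degraded components,'' \emph{Probl. Inf. Transm.}, vol.~13, no.~2, 1977.
\bibitem{EG80} A. El Gamal, ``Capacity of the product and sum of two unmatched broadcast channels,'' \emph{Probl. Inf. Transm.}, vol.~16, no.~1, 1980.
\bibitem{LK} Y. Liang and G. Kramer, ``Rate regions for relay broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.
\bibitem{K} G. Kramer, ``Models and theory for relay channels with receive constraints,'' in \emph{Proc. Allerton Conf. Commun., Control, Comput.}, 2004.
\bibitem{TCC} A. Tchamkerten, V. Chandar, and G. Caire, ``Energy and sampling constrained asynchronous communication,'' arXiv:1302.6574, 2013.
\bibitem{M} X. Meng, ``Capacity of a mixed multiple-access channel with causal observation,'' arXiv:2609.22391, 2026.
\bibitem{HLL} M. Huang, Y. Liu, and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.
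\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{EG78} A. El Gamal, ``The feedback capacity of degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
\end{thebibliography}
\end{document}
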